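\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cm}{C_{\min}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Exact Price of a Random Pull: Error Exponents for\\ Best Arm Identification with Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Best Arm Identification with Resource Constraints (BAIwRC), a pull consumes random amounts of several resources, and these amounts may be correlated with its reward. Known guarantees summarize this randomness by an \emph{effective consumption measure}, and they can miss the optimal error exponent by an unbounded factor. We prove two exact results for rewards in $[0,1]$. Both also cover pulls that can be paused or abandoned. First, for two arms we determine the minimax error exponent for every gap, every number of resources and every consumption law. It is given by an explicit concave program, and a weighted score test with adaptive resource prices attains it. Second, for any number of arms and small gaps, we show that the problem is equivalent to a Gaussian problem with deterministic consumption, including the constant in the exponent. This identifies the effective consumption exactly. It is the mean consumption when pulls cannot be interrupted. For interruptible pulls on one resource it is $(\E\sqrt{\Gamma})^2$, where $\Gamma$ is the running maximum of a reciprocal Gittins index. This quantity never exceeds the mean, and can be smaller by an arbitrarily large factor.
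\end{abstract}

\section{Introduction}
In fixed budget best arm identification (BAI), an agent samples a set of arms until a budget runs out, and then names the arm that it believes has the highest mean reward. The classical budget counts pulls. \citet{LC24,LC26} introduced the BAIwRC model, in which the budget consists of $L$ resources and each pull consumes a random amount of each. Their algorithm SH-RR has a guarantee of the classical form, in which the mean consumption $d$ of an arm is replaced by
\begin{equation}\label{eq:oldf}
f(b,\sigma,d)=d+\frac{4b}{\log(1+4b^2/\sigma^2)} .
\end{equation}
Here $b$ and $\sigma^2$ bound the deviation and the variance of the consumption. They also show that, for fixed gaps and Bernoulli consumption with $d\to0$, the order of the extra term cannot be improved. They conclude that random consumption can make the problem strictly harder.

Random consumption often carries information about the reward, and it often accrues gradually, so that a pull can be cut short. Three examples follow.
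\begin{itemize}
\item \textit{Promotions}. A voucher costs money only if it is redeemed, which is also when it produces a sale.
\item \textit{Simulation}. A congested queue is slow to simulate and has a poor service level. A long replication can be stopped, but dropping all long replications biases the estimate.
\item \textit{Solver evaluation}. Hard inputs take longer and are answered correctly less often. Running times may be heavy tailed.
\end{itemize}
How fast can the failure probability decay in such problems? Is there a deterministic consumption to which a random one is truly equivalent? We answer the first question for two arms, and the second for any number of arms when the gaps are small.

\subsection{Main Contributions}
We let a pull consist of stages, after each of which the agent may pause it. Pulls with one stage, which we call \emph{atomic}, give the model of \citet{LC26}.

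First, we determine the minimax error exponent for two arms whose means differ by at least $\Delta$ (Theorems \ref{thm:up2} and \ref{thm:low2}). For a budget vector $C$ it equals
\begin{equation}\label{eq:gamma}
\gamma^\star(C)=\inf\big\{\theta\cdot C:\ \theta\in\mathbb R_+^L,\ G_1(\theta)+G_2(\theta)\ge2\Delta\big\},
\end{equation}
where $G_k$ is the value of a concave program that depends only on the consumption law of arm $k$. For an atomic pull with consumption vector $D$,
\begin{equation}\label{eq:atomic}
G_k(\theta)=\inf_{w\ge0}\Big\{\E_k\sqrt{1+w^2e^{2\theta\cdot D}}-w\Big\}.
\end{equation}
The result needs no moment assumption on the total consumption of a pull. It allows arbitrary dependence between reward and consumption, and the lower bound covers every adaptive way of pausing and resuming pulls.

Second, we identify the effective consumption $f^\star$ for any number of arms (Theorems \ref{thm:upK} and \ref{thm:lowK}). Consider the problem with Gaussian rewards in which a pull of arm $k$ consumes exactly $f^\star_k$. We convert every strategy for that problem into a strategy for BAIwRC, and every strategy for BAIwRC into one for that problem. Each conversion enlarges the budget by a factor arbitrarily close to one. The two minimax exponents therefore have ratio tending to one as the gaps shrink.

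Third, we evaluate these formulas. For atomic pulls $f^\star=d$, so the extra term in \eqref{eq:oldf} is not needed at small gaps. For a running time $D$ that can be interrupted at every tick,
\[
(\E\sqrt D)^2\le f^\star\le\min\big\{\E D,\ 2(\E\sqrt D)^2\big\}.
\]
At small gaps, then, randomness in consumption never hurts to first order, and it can help by an unbounded factor. With interruption, the failure probability decays exponentially even when $\E D=\infty$.

Finally, we state the scope of the results. Exact constants depend on the reward class, and we use rewards in $[0,1]$ where \citet{LC26} use sub-Gaussian rewards. The two-arm algorithm knows $\Delta$ and the consumption laws. For atomic pulls it needs only convex sets that contain the laws. The $K$-arm theorems assume a bounded number of stages, and either one resource or atomic pulls. Their strategy needs no knowledge of the laws in the two cases just evaluated. They reduce the problem to one with deterministic consumption, whose exponent we do not compute for $K\ge3$.

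Section \ref{sec:lit} reviews earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:alg} presents the algorithms, Section \ref{sec:upper} their guarantees, and Section \ref{sec:lower} the matching lower bounds. Section \ref{sec:examples} works out examples. Complete proofs are in the appendices.

\section{Literature Review}\label{sec:lit}
With unit costs, the fixed budget problem is understood up to constants in a minimax sense \citep{ABM10,KKS13,CL16}. Exact exponents are known for static allocations \citep{GJ04} and for two Gaussian arms \citep{KCG16}. With more arms, no strategy matches the best static allocation on all instances \citep{Deg23,Gol26}, and minimax rates are described by variational problems \citep{KTH22}. This is why our $K$-arm result takes the form of a reduction.

The closest work is that of \citet{LC24,LC26}, from whom we take the model and the question of effective consumption. Their general lower bound sees only the mean consumption, and their stronger bound is specific to Bernoulli consumption with vanishing mean. \citet{KZY24} and \citet{VCG25} minimize expected cost under a constraint on the error probability. Under a hard budget, rare fluctuations of the cost also enter the error exponent.

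Interruptible pulls appear in reward maximization \citep{CES20,BH20} and in algorithm configuration \citep{GLR23}, where the reward is a known function of the running time. Random truncation with inverse probability weights is classical \citep{HT52,RG15}, as is the product of variance and cost as a measure of efficiency \citep{GW92}. For truncation at a random level, \citet{Kah19} minimizes this product by a convex hull construction. For running times, our formula for $f^\star$ solves an instance of that minimization. What we add is that no adaptive strategy, with any estimator, does better on the scale of error exponents. Gaussian limits of bandit experiments are known when risks are of constant order \citep{Adu25}, but we need a comparison that preserves exponentially small probabilities.

We borrow several tools. Tests of convex hypotheses are built from a Hellinger saddle point by \citet{GJN15}, and the exponent of controlled testing between two simple hypotheses with unit costs is given by \citet{NAV13}. Our resource prices are exponential weights \citep{FS97}, as in bandits with knapsacks \citep{BKS18}. The variable $\Gamma$ comes from the prevailing charge argument of \citet{Web92}, in the form used by \citet{DTW03}. The multiplicative decomposition of a Snell envelope is used by \citet{Jam07}.

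\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$, $a_+=\max\{a,0\}$, $\E[Z;B]=\E[Z\ind_B]$ and $\Cm=\min_\ell C_\ell$. Logarithms are natural.

\section{Problem Formulation}\label{sec:model}
There are $K$ arms, $L$ resources and a budget $C\in\mathbb R_{>0}^L$. A pull runs through a finite random number $T\ge1$ of stages. Its first $j$ stages consume the vector $D^j$, where $D^0=0$ and $D^j-D^{j-1}\in[0,1]^L$. We write $D=D^T$, and $D^j=D$ for $j>T$. The \emph{trajectory} of the pull is $X=(T;D^1,\dots,D^T)$. For arm $k$ it has law $\nu_k$, which we call the consumption law. The reward $R\in[0,1]$ has an arbitrary joint law with $X$. Different pulls are independent.

We write $\E_k$ for expectation over a pull of arm $k$, and set $r_k=\E_kR$ and $d_{\ell,k}=\E_kD_\ell$. We assume that $\E_kD^1_\ell>0$ for all $k,\ell$. Two special cases recur.
\begin{itemize}
\item \emph{Atomic pulls} have $T=1$. This is the model of \citet{LC26}.
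\item \emph{Clock pulls} have $L=1$ and $D^j=j\wedge T$. Here $D=T$ is a running time.
\end{itemize}

\textbf{Dynamics.} At each step the agent starts a new pull or resumes an unfinished one, and runs it for one stage. It sees the consumption of the stage and whether the pull has finished. It sees the reward only when the pull finishes. The agent may randomize. Its total consumption, including that of unfinished pulls, must be at most $C$ with probability one. Since first stages have positive mean consumption, such a strategy takes finitely many steps almost surely. It then outputs an arm $\psi$.

\textbf{Objective.} On an instance with a unique best arm, the strategy \emph{fails} if $\psi$ is not that arm. Fix the consumption laws and a set $\mathcal M$ of mean vectors. Let $p^\star(C,\mathcal M)$ be the infimum over strategies of the supremum of $\Pr(\text{fail})$ over instances with $r\in\mathcal M$. The minimax exponent is
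\[
\mathcal E(\mathcal M)=\limsup_{n\to\infty}-\frac1n\log p^\star(nC,\mathcal M),
\]
where $n$ ranges over the reals. For $K=2$ and $0<\Delta<1$, let $\mathcal M_\Delta=\{r:|r_1-r_2|\ge\Delta\}$.

\textbf{Rules and designs.} Let $\F_j$ be generated by the consumptions and finishing indicators of the first $j$ stages of a pull. A \emph{rule} is a stopping time $\tau$ for $(\F_j)$ that satisfies $1\le\tau\le T$ and is bounded by a constant. A \emph{design} $w$ gives nonnegative weights $w(\tau)$ to finitely many rules. We write
\[
|w|=\sum_\tau w(\tau),\qquad \pi_w(X)=\sum_\tau w(\tau)\ind\{\tau=T\}.
\]
If $|w|=1$ and the rule is drawn from $w$, then $\pi_w(X)$ is the probability that a pull with trajectory $X$ is allowed to finish. For atomic pulls, a design is a single number $w\ge0$.

\section{Algorithm}\label{sec:alg}
\textbf{Two arms.} For a price vector $\theta\in\mathbb R_+^L$ and a design $w$, define
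\begin{equation}\label{eq:Phi}
\Phi_k(\theta,w)=\E_k\big[\sqrt{1+v^2}-v\big]+\sum_\tau w(\tau)\,\E_k\big[e^{\theta\cdot D^\tau}-1\big],
\qquad v=\pi_w(X)e^{\theta\cdot D}.
\end{equation}
The first term falls as more pulls are finished. The second charges for consumption. Given a target exponent $\gamma>0$, a \emph{catalogue} is a finite list of pairs of designs such that every $\theta\ge0$ with $\theta\cdot C=\gamma$ has a listed pair $(w_1,w_2)$ with
\begin{equation}\label{eq:cat}
\Phi_1(\theta,w_1)+\Phi_2(\theta,w_2)\le2\Delta .
\end{equation}
Its \emph{depth} $J$ is a common bound on its rules. A pair satisfying \eqref{eq:cat} is nonzero, because $\Phi_k(\theta,0)=1$. Algorithm \ref{alg} is called Tilted Scoring with Resource Pricing (TS-RP). It uses the signs $s_1=1$ and $s_2=-1$.

\begin{algorithm}[ht]
\caption{Tilted Scoring with Resource Pricing (TS-RP)}\label{alg}
\begin{algorithmic}[1]
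\State \textbf{Input:} budget $C$, target $\gamma$, a catalogue of depth $J$.
\State \textbf{Initialize} $I=0\in\mathbb R^L$, $S=0$, $\beta=\sqrt{\Cm/J}$.
\While{$I_\ell\le C_\ell-J$ for all $\ell\in[L]$}
\State Set $\lambda_\ell=e^{\beta I_\ell/C_\ell}/\sum_{\ell'}e^{\beta I_{\ell'}/C_{\ell'}}$ and $\theta_\ell=\gamma\lambda_\ell/C_\ell$ for each $\ell$.
\State Take the first listed pair $(w_1,w_2)$ that satisfies \eqref{eq:cat}.
\State Draw an arm $k$ and a rule $\tau$ with probability $w_k(\tau)/(|w_1|+|w_2|)$.
\State Run a new pull of arm $k$ for $\tau$ stages, and update $I\leftarrow I+D^\tau$.
\State If it finished, update $S\leftarrow S+s_k(2R-1)\arsinh(1/v)$, where $v=\pi_{w_k}(X)e^{\theta\cdot D}$.
\EndWhile
\State Output arm $1$ if $S>0$, and arm $2$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{claim}
TS-RP never exceeds the budget.
\end{claim}
Indeed, a round starts only when $J$ units of every resource remain, and it runs at most $J$ stages.

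The weight $\arsinh(1/v)$ makes two corrections. The factor $\pi_{w_k}$ raises the weight of pulls that are rarely allowed to finish. The factor $e^{\theta\cdot D}$ lowers the weight of expensive pulls. With atomic pulls and one resource, $\theta$ is constant and the arms are sampled in the fixed ratio $w_1:w_2$.

\textbf{Many arms.} For $K$ arms we use \emph{Gaussian emulation}. We run blocks of pulls under a fixed design for each arm, and form an inverse probability weighted mean of each block. We add a little Gaussian noise to this mean, expand it into artificial Gaussian samples, and pass these to a strategy written for deterministic consumption. Appendix \ref{app:upK} gives the parameters.

\section{Performance Guarantees}\label{sec:upper}
\subsection{Two Arms}
Define
\begin{equation}\label{eq:G}
G_k(\theta)=\sup\Big\{\E_kz(X):\ 0\le z\le1,\ \ \E_k\Big[e^{\theta\cdot D^\tau}\sqrt{1-z(X)^2\ind\{\tau=T\}}\Big]\ge1\text{ for every rule }\tau\Big\}.
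\end{equation}
The distributions $\mathrm{Bern}(\frac{1\pm z}2)$ have Hellinger affinity $\sqrt{1-z^2}$. So $G_k(\theta)$ is the largest change in the mean of arm $k$ that can be hidden from every rule when resources are priced at $\theta$. Lemma \ref{lem:dual} shows that $G_k(\theta)=\inf_w\Phi_k(\theta,w)$, which gives \eqref{eq:atomic}. It also shows that the quantity $\gamma^\star(C)$ in \eqref{eq:gamma} is positive and finite.

\begin{theorem}\label{thm:up2}
Let $K=2$ and $0<\gamma<\gamma^\star(C)$. Then a catalogue exists, and on every instance with $|r_1-r_2|\ge\Delta$, TS-RP satisfies
\[
\Pr(\mathrm{fail})\le\exp\Big(-\gamma\Big[1-(2+\log L)\sqrt{J/\Cm}\Big]\Big).
\]
The same catalogue serves for $(nC,n\gamma)$ for every $n>0$. Hence $\mathcal E(\mathcal M_\Delta)\ge\gamma^\star(C)$.
\end{theorem}

\begin{proof}[Sketch of proof]
Suppose that arm $1$ is best. \textbf{Step 1.} Condition \eqref{eq:cat} makes $\exp(\sum\theta\cdot D^\tau-S)$ a supermartingale, however the rewards depend on the trajectories. \textbf{Step 2.} The price updates ensure that $\sum\theta\cdot D^\tau$ is nearly $\gamma$ or more when a resource runs out. Markov's inequality then bounds $\Pr(S\le0)$. The full proof is in Appendix \ref{app:up2}.
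\end{proof}

\subsection{Many Arms and the Effective Consumption}\label{sec:eff}
Assume here that $T\le J$, and that either $L=1$ or all pulls are atomic.

First let $L=1$. Imagine a prize $y\ge0$ for finishing a pull of arm $k$, with the option to quit at any stage. The value of this game after $j$ stages is $W_j(y)=y$ on $\{T\le j\}$, and
\begin{equation}\label{eq:W}
W_j(y)=\Big(\E_k\big[W_{j+1}(y)-(D^{j+1}-D^j)\,\big|\,\F_j\big]\Big)_+\quad\text{on }\{T>j\}.
\end{equation}
For $j<T$, let $\rho_j=\max\{y\ge0:W_j(y)=0\}$ be the break-even prize. It is the reciprocal of a Gittins index. The \emph{effective consumption} of arm $k$ is
\begin{equation}\label{eq:f}
f^\star_k=\big(\E_k\sqrt\Gamma\big)^2,\qquad\Gamma=\max_{0\le j<T}\rho_j .
\end{equation}
An atomic pull has $\Gamma=\E_kD$. Accordingly, for atomic pulls and any $L$ we set $f^\star_{\ell,k}=d_{\ell,k}$.

\begin{proposition}\label{prop:f}
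Let $L=1$ and $T\le J$, and omit the arm index.
\begin{enumerate}
\item[(a)] $f^\star=\inf_w\E[1/\pi_w]\cdot\sum_\tau w(\tau)\E D^\tau$, where $w$ ranges over designs with $\pi_w>0$.
\item[(b)] $(\E\sqrt D)^2\le f^\star\le\E D$. The second inequality is strict if and only if some rule has $\E D^\tau<\Pr(\tau=T)\,\E D$.
\item[(c)] For clock pulls, $f^\star\le2(\E\sqrt D)^2$.
\item[(d)] $G(\theta)\sim\sqrt{2f^\star\theta}$ as $\theta\to0$.
\end{enumerate}
\end{proposition}

In the \emph{reference problem}, a pull of arm $k$ consumes exactly $f^\star_{\ell,k}$ units of resource $\ell$, cannot be interrupted, and returns a reward drawn from $\mathcal N(r_k,1/4)$. In either problem, we call a function $p$ of the mean vector \emph{attainable} if one strategy has $\Pr(\text{fail})\le p(r)$ on all instances with a unique best arm.

\begin{theorem}\label{thm:upK}
For every $\eta>0$ there are constants $A,c>0$, depending only on $\eta$, $J$ and the consumption laws, with the following property. If $p$ is attainable in the reference problem with budget $C$, then
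\[
A\,p(r)+Ae^{-c\Cm}
\]
is attainable in BAIwRC with budget $(1+\eta)C$. For atomic pulls and for clock pulls, the strategy can be built from $p,\eta,J$ and $C$, without knowledge of the consumption laws.
\end{theorem}

We make two observations. First, $p$ is arbitrary. Every instance-dependent guarantee for deterministic consumption therefore carries over with $d$ replaced by $f^\star$, and with the same constant in the exponent up to the factor $1+\eta$. Second, $c$ does not depend on the rewards. The additive term matters only where $p$ already decays faster than $e^{-c\Cm}$.

\begin{proof}[Sketch of proof]
\textbf{Step 1.} By Proposition \ref{prop:f}(a), about $bf^\star_k$ units of resource buy an unbiased estimate as accurate as $b$ Gaussian samples. \textbf{Step 2.} After smoothing, its density near the mean is at most a constant times the Gaussian density. \textbf{Step 3.} A bounded number of blocks suffices, so probabilities grow by a bounded factor. The full proof is in Appendix \ref{app:upK}.
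\end{proof}

\section{Lower Bounds on the Failure Probability}\label{sec:lower}
Both lower bounds hold for agents that know the consumption laws, and so also for agents that do not.

\subsection{Lower Bound for Two Arms}
\begin{theorem}\label{thm:low2}
Let $K=2$ and $\gamma>\gamma^\star(C)$. There are a constant $A$ and two instances with the given consumption laws, Bernoulli rewards and $|r_1-r_2|=\Delta$, such that the following holds for every $n>0$. Every strategy with budget $nC$ has
\[
\Pr(\mathrm{fail})\ge\tfrac12\exp\big(-n\gamma-\sqrt{An\gamma}\big)
\]
on one of the two instances.
\end{theorem}

\begin{corollary}\label{cor:2}
For two arms, any $L$, any consumption laws and any $0<\Delta<1$,
\[
\lim_{n\to\infty}-\frac1n\log p^\star(nC,\mathcal M_\Delta)=\gamma^\star(C).
\]
Suppose instead that pulls are atomic, and that $\nu_k$ is only known to lie in a weakly closed convex set of laws with positive means. Then the minimax exponent, with the worst case also taken over these laws, is given by \eqref{eq:gamma} with $G_k(\theta)$ replaced by its maximum over the set.
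\end{corollary}

For given means, the classes with bounded deviation $b$ and variance $\sigma^2$ used by \citet{LC26} are closed and convex. The second statement thus gives the exact two-arm exponent for the description of consumption behind \eqref{eq:oldf}.

The corollary also locates the exponent within a factor $K-1$ when there are $K$ arms and the best leads by at least $\Delta$. Let $\underline\gamma$ be the least value of $\gamma^\star(C)$ over pairs of arms. A knockout tournament with equal budgets attains $\underline\gamma/(K-1)$. Giving reward zero to all arms outside the minimizing pair shows that no strategy exceeds $\underline\gamma$.

\begin{proof}[Sketch of proof of Theorem \ref{thm:low2}]
\textbf{Step 1.} We bias the rewards by $\pm z_k(X)/2$, where $z_k$ is feasible in \eqref{eq:G}. \textbf{Step 2.} The constraints in \eqref{eq:G} concern a single pull. A Snell envelope turns them into a change of measure that is valid for every interleaving of pulls. \textbf{Step 3.} Under the new measure the log likelihood ratio is a martingale of size $O(\sqrt n)$. The full proof is in Appendix \ref{app:low2}.
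\end{proof}

\subsection{Lower Bound for Many Arms}
We return to the assumptions of Section \ref{sec:eff}. Rewards in $[0,1]$ can be noisiest when their means are near $1/2$, and there Theorem \ref{thm:upK} has a converse.

\begin{theorem}\label{thm:lowK}
For every $\eta>0$ there are constants $A,c>0$, depending only on $\eta$, $J$ and the consumption laws, with the following property. If $p$ is attainable in BAIwRC with budget $C$, then some strategy for the reference problem with budget $(1+\eta)C$ has
\[
\Pr(\mathrm{fail})\le e^{A\varepsilon^3\Cm}\,p(r)+Ae^{-c\Cm}
\]
whenever $\varepsilon=\max_k|r_k-1/2|$ is at most $c$.
\end{theorem}

\begin{corollary}\label{cor:K}
Let $\mathcal X\subset[-1,1]^K$. Suppose that the largest coordinate of each vector in $\mathcal X$ leads the others by at least a fixed positive amount, and that its index is not the same throughout $\mathcal X$. Let $\mathcal X_\varepsilon=\{(\frac12+\varepsilon x_k)_{k\in[K]}:x\in\mathcal X\}$, and let $\mathcal E^{\mathrm{ref}}$ denote the minimax exponent of the reference problem. Then
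\[
\lim_{\varepsilon\to0}\frac{\mathcal E(\mathcal X_\varepsilon)}{\mathcal E^{\mathrm{ref}}(\mathcal X_\varepsilon)}=1 .
\]
\end{corollary}

\begin{proof}[Sketch of proof of Theorem \ref{thm:lowK}]
\textbf{Step 1.} We interpolate the Gaussian samples of each arm to a Brownian motion. We simulate a Bernoulli reward by the side on which it leaves an interval of width proportional to $\sqrt\Gamma$. \textbf{Step 2.} This uses about $\Gamma$ units of the reference budget, and the values of $\Gamma$ over finished pulls rarely add up to much more than $C$. The full proof is in Appendix \ref{app:lowK}.
\end{proof}

\section{Worked Examples}\label{sec:examples}
In this section $L=1$, and $\theta^\star=\gamma^\star(C)/C$ is the two-arm exponent per unit of resource. For bounded $T$, Proposition \ref{prop:f}(d) gives
\[
\theta^\star\sim\frac{2\Delta^2}{(\sqrt{f^\star_1}+\sqrt{f^\star_2})^2}\qquad\text{as }\Delta\to0 .
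\]
From now on both arms have the same consumption law, so $\theta^\star=\inf\{\theta:G(\theta)\ge\Delta\}$.

\textbf{Atomic pulls.} Deterministic consumption $d$ gives $\theta^\star=-\log(1-\Delta^2)/(2d)$. For $\mathrm{Bern}(d)$ consumption,
\[
G(\theta)=\inf_{w\ge0}\Big\{(1-d)\sqrt{1+w^2}+d\sqrt{1+w^2e^{2\theta}}-w\Big\}.
\]
This is the hardest law with mean $d$, since the integrand in \eqref{eq:atomic} is convex in $D$. Replacing the middle term by $dwe^\theta$ shows that $G(\theta)$ is within $d$ of $\sqrt{(1-d)^2-(1-de^\theta)_+^2}$. Hence, for fixed $\Delta$,
\[
\theta^\star=\log\frac1d+\log\big(1-\sqrt{1-\Delta^2}\big)+o(1)\qquad\text{as }d\to0 .
\]
This confirms the logarithmic dependence on $d$ found by \citet{LC26}. Their Theorem 1, which concerns an uninformed agent and a larger reward class, guarantees the exponent $(1+o(1))\Delta^2\log(1/d)/32$ here. The leading term of $\theta^\star$ does not depend on the gap. In the other order of limits, $\theta^\star\sim\Delta^2/(2d)$, as for deterministic consumption.

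\textbf{Occasional long runs.} Let a clock pull take time $J$ with probability $q$ and time $1$ otherwise, where $J-1\ge1/(1-q)$. Then $\Gamma$ equals $J-1$ on long runs and $1/(1-q)$ on short ones, so
\[
f^\star=\big(\sqrt{1-q}+q\sqrt{J-1}\big)^2,\qquad\E D=1+q(J-1).
\]
If $J-1=q^{-2}$, then $f^\star\le4$, while $\E D=1+1/q$ is unbounded as $q\to0$.

\textbf{Heavy tails.} The next result allows unbounded running times.

\begin{proposition}\label{prop:clock}
For clock pulls and $\theta>0$,
\[
\E\sqrt{1-e^{-2\theta T}}\le G(\theta)\le\tfrac32\,\E\sqrt{1-e^{-2\theta T}} .
\]
If the hazard $h_j=\Pr(T=j\mid T\ge j)\in(0,1)$ is nonincreasing, then
\[
G(\theta)=\E\sqrt{1-\Big(1-\frac{1-e^{-\theta}}{h_T}\Big)_+^2}\,.
\]
\end{proposition}

The designs that give the factor $3/2$ do not depend on the law of $T$. If $\Pr(T>t)\asymp t^{-\alpha}$, the first display yields, as $\Delta\to0$,
\[
\theta^\star\asymp\Delta^2\ \ (\alpha>\tfrac12),\qquad
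\theta^\star\asymp\frac{\Delta^2}{\log^2(1/\Delta)}\ \ (\alpha=\tfrac12),\qquad
\theta^\star\asymp\Delta^{1/\alpha}\ \ (\alpha<\tfrac12).
\]
The usual $\Delta^2$ rate thus persists for $\frac12<\alpha\le1$, where the mean running time is infinite. In contrast, a strategy that finishes each pull before starting another sees no reward with probability at least $\Pr(T>C)$. Its worst-case failure probability is $\Omega(C^{-\alpha})$.

\section{Conclusion}
We determined the minimax error exponent of BAIwRC with two arms, and the effective consumption that governs small gaps with any number of arms. The penalty for random consumption vanishes to first order as the gaps shrink, and interruption can turn it into a gain. Two questions remain open: the exact exponent for $K\ge3$ at a fixed gap, and a $K$-arm equivalence for interruptible pulls that use several resources.

\begin{thebibliography}{99}\small
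\bibitem[Adusumilli(2025)]{Adu25} K. Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 2025.
\bibitem[Audibert et~al.(2010)]{ABM10} J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. \emph{COLT}, 2010.
\bibitem[Badanidiyuru et~al.(2018)]{BKS18} A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. \emph{J. ACM}, 2018.
\bibitem[Bengs and H\"ullermeier(2020)]{BH20} V. Bengs and E. H\"ullermeier. Multi-armed bandits with censored consumption of resources. arXiv:2011.00813, 2020.
\bibitem[Carpentier and Locatelli(2016)]{CL16} A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. \emph{COLT}, 2016.
\bibitem[Cayci et~al.(2020)]{CES20} S. Cayci, A. Eryilmaz, and R. Srikant. Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081, 2020.
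\bibitem[Degenne(2023)]{Deg23} R. Degenne. On the existence of a complexity in fixed budget bandit identification. \emph{COLT}, 2023.
\bibitem[Dumitriu et~al.(2003)]{DTW03} I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. \emph{SIAM J. Discrete Math.}, 2003.
\bibitem[Fan(1953)]{Fan53} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem[Freund and Schapire(1997)]{FS97} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem[Glynn and Juneja(2004)]{GJ04} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem[Glynn and Whitt(1992)]{GW92} P. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. \emph{Oper. Res.}, 1992.
\bibitem[Goldberger(2026)]{Gol26} M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
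\bibitem[Goldenshluger et~al.(2015)]{GJN15} A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.}, 2015.
\bibitem[Graham et~al.(2023)]{GLR23} D. Graham, K. Leyton-Brown, and T. Roughgarden. Utilitarian algorithm configuration. \emph{NeurIPS}, 2023.
\bibitem[Horvitz and Thompson(1952)]{HT52} D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 1952.
\bibitem[Jamshidian(2007)]{Jam07} F. Jamshidian. The duality of optimal exercise and domineering claims: a Doob--Meyer decomposition approach to the Snell envelope. \emph{Stochastics}, 2007.
\bibitem[Kahal\'e(2019)]{Kah19} N. Kahal\'e. Optimal unbiased estimators via convex hulls. arXiv:1909.02876, 2019.
\bibitem[Kanarios et~al.(2024)]{KZY24} K. Kanarios, Q. Zhang, and L. Ying. Cost aware best arm identification. arXiv:2402.16710, 2024.
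\bibitem[Karnin et~al.(2013)]{KKS13} Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. \emph{ICML}, 2013.
\bibitem[Kaufmann et~al.(2016)]{KCG16} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
\bibitem[Komiyama et~al.(2022)]{KTH22} J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. \emph{NeurIPS}, 2022.
\bibitem[Li and Cheung(2024)]{LC24} Z. Li and W. C. Cheung. Best arm identification with resource constraints. \emph{AISTATS}, 2024.
\bibitem[Li and Cheung(2026)]{LC26} Z. Li and W. C. Cheung. Learning with a budget: identifying the best arm with resource constraints. arXiv:2602.24146, 2026.
\bibitem[Nitinawarat et~al.(2013)]{NAV13} S. Nitinawarat, G. Atia, and V. Veeravalli. Controlled sensing for multihypothesis testing. \emph{IEEE Trans. Autom. Control}, 2013.
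\bibitem[Rhee and Glynn(2015)]{RG15} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 2015.
\bibitem[Vershinin et~al.(2025)]{VCG25} G. Vershinin, A. Cohen, and O. Gurewitz. On cost-aware designs for sequential hypothesis testing. arXiv:2512.19067, 2025.
\bibitem[Weber(1992)]{Web92} R. Weber. On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.}, 1992.
\end{thebibliography}

\appendix
\section{Auxiliary Results}
Throughout the appendices, $Y=2R-1\in[-1,1]$ and $\mu_k=2r_k-1$. We omit the arm index when only one arm is involved.

\begin{lemma}[\citealp{Fan53}]\label{lem:fan}
Let $\mathcal Z$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal W$ be a convex set. Let $F:\mathcal Z\times\mathcal W\to\mathbb R$ be concave and upper semicontinuous in $z$, and convex in $w$. Then $\max_z\inf_wF=\inf_w\max_zF$.
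\end{lemma}

\begin{lemma}\label{lem:dual}
The supremum in \eqref{eq:G} is attained, and $G(\theta)=\inf_w\Phi(\theta,w)$. Moreover, $0<\gamma^\star(C)<\infty$.
\end{lemma}
\begin{proof}
With $v=\pi_we^{\theta\cdot D}$, the Lagrangian of \eqref{eq:G} is
\begin{align*}
F(z,w)&=\E z+\sum_\tau w(\tau)\Big(\E\big[e^{\theta\cdot D^\tau}\sqrt{1-z^2\ind\{\tau=T\}}\big]-1\Big)\\
&=\E\big[z+v\sqrt{1-z^2}-v\big]+\sum_\tau w(\tau)\E\big[e^{\theta\cdot D^\tau}-1\big].
\end{align*}
The variable $v$ is bounded, because the rules in $w$ are bounded. So $F$ is concave and norm continuous in $z$ on the set $\{0\le z\le1\}\subset L^2(\nu)$, and hence weakly upper semicontinuous. This set is weakly compact, and $F$ is affine in $w$. Now $\inf_wF$ equals $\E z$ if $z$ is feasible and $-\infty$ otherwise. Also $\max_zF=\Phi(\theta,w)$, since $\max_{0\le z\le1}(z+v\sqrt{1-z^2})=\sqrt{1+v^2}$. Lemma \ref{lem:fan} gives the first statement.

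The design with weight $a$ on the rule $T\wedge j$ has $\Phi\le\Pr(T>j)+\frac1{2a}+a(e^{j\|\theta\|_1}-1)$. Thus $G(\theta)\to0$ as $\theta\to0$, and $\gamma^\star>0$. The constant $z=\Delta$ is feasible once $\sqrt{1-\Delta^2}\,\E e^{\theta\cdot D^1}\ge1$. This holds for large $\theta$, so $\gamma^\star<\infty$.
\end{proof}

The next lemma passes from one pull to an adaptive interleaving of many pulls.

\begin{lemma}\label{lem:snell}
For each arm, let $(M_j)$ be adapted to $(\F_j)$ and constant from stage $T$ on. Suppose that $M_0=1$, that each $M_j$ is bounded, and that all $M_j$ are at least some constant $m>0$. Run any strategy on any instance. Let $P_t$ be the product, over the pulls started by step $t$, of $M$ at their current stages.
\begin{enumerate}
\item[(i)] If $\E_kM_\tau\ge1$ for all arms and rules, there is a positive martingale $\Pi_t\le P_t$ with $\Pi_0=1$. Its ratio $\Pi_t/\Pi_{t-1}$ depends only on the arm and the observed trajectory of the pull advanced at step $t$.
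\item[(ii)] If $T\le J$ and $\E_kM_\tau\le1$ for all arms and rules, the final value of $P_t$ has expectation at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a horizon $h$, put $U^h_h=M_h$ and $U^h_j=\min\{M_j,\E[U^h_{j+1}\mid\F_j]\}$. By backward induction, $U^h_0$ is the minimum of $\E M_\tau$ over stopping times $0\le\tau\le h$, and this minimum is $1$. As $h\to\infty$, $U^h_j$ decreases to a limit $U_j\in[m,M_j]$. The limit is a submartingale with $U_0=1$. Hence
\[
\Lambda_j=\prod_{i=1}^j\frac{U_i}{\E[U_i\mid\F_{i-1}]}
\]
is a positive martingale, and $\Lambda_j\le\prod_{i\le j}U_i/U_{i-1}=U_j\le M_j$. Let $\Pi_t$ be the product of $\Lambda$ over the pulls at their current stages. Each step advances one pull, which is chosen from the past. Given the whole past, the trajectory of that pull continues according to its own conditional law. So $\Pi$ is a martingale.

(ii) Use the horizon $J$ and replace $\min$ by $\max$. Then $U$ is a supermartingale with $U_0=1$ and $U\ge M$. The same construction gives a martingale $\Pi_t\ge P_t$. Apply Fatou's lemma.
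\end{proof}

The last lemma is the prevailing charge argument \citep{Web92,DTW03}. For $y>0$, let $\tau_y$ be the first $j<T$ with $\rho_j\ge y$, or $T$ if there is none. Then $\tau_y$ is a rule or is identically zero, and $\{\tau_y=T\}=\{\Gamma<y\}$.

\begin{lemma}\label{lem:gittins}
Let $L=1$ and $T\le J$. Then $\E D^1\le\Gamma\le J$. Every rule satisfies $\E[\Gamma;\tau=T]\le\E D^\tau$, and equality holds for each $\tau_y$. In particular, $\E\Gamma=\E D$.
\end{lemma}
\begin{proof}
Use regular conditional laws in \eqref{eq:W}. By induction, $W_j$ is continuous and nondecreasing in $y$, and $y-(J-j)\le W_j(y)\le y$. So $\rho_j$ is well defined, $\rho_j\le J$, and $\rho_0\ge\E D^1$. By continuity, the conditional expectation in \eqref{eq:W} is nonnegative for all $y\ge\rho_j$.

Let $\Gamma_j=\max\{\rho_i:i\le j,\ i<T\}$. If $\Gamma_{j+1}>\Gamma_j$, then $\Gamma_{j+1}=\rho_{j+1}$ and $W_{j+1}$ vanishes at both values. So $W_{j+1}(\Gamma_{j+1})=W_{j+1}(\Gamma_j)$ always. Since $\Gamma_j\ge\rho_j$, equation \eqref{eq:W} shows that $W_j(\Gamma_j)-D^j$ is a martingale. It starts at $W_0(\rho_0)=0$. Therefore
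\[
\E D^\tau=\E W_\tau(\Gamma_\tau)=\E[\Gamma;\tau=T]+\E[W_\tau(\Gamma_\tau);\tau<T].
\]
The last term is nonnegative. It vanishes for $\tau=\tau_y$, because then $\Gamma_\tau=\rho_\tau$ on $\{\tau<T\}$. Taking $y>J$ gives $\E\Gamma=\E D$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:up2}}\label{app:up2}
On the compact set $\{\theta\ge0:\theta\cdot C=\gamma\}$ we have $G_1+G_2<2\Delta$. By Lemma \ref{lem:dual}, each point has a pair of designs for which \eqref{eq:cat} is strict. Since $\Phi_k(\cdot,w)$ is continuous, finitely many pairs cover the set. They form a catalogue. The set is unchanged when $(C,\gamma)$ is multiplied by $n$.

We assume $r_1-r_2\ge\Delta$. The other case follows by reversing the signs $s_k$.

\textbf{Step 1.} Fix a round and condition on the past. Let $\xi$ be the increment of $S$ in this round. For $v>0$ and $a=\arsinh(1/v)$, convexity gives $e^{-s_kaY}\le\cosh a-s_kY\sinh a$. Since $v\sinh a=1$ and $v\cosh a=\sqrt{1+v^2}$,
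\[
v\big(e^{-s_kaY}-1\big)\le\sqrt{1+v^2}-v-s_kY .
\]
The right side is nonnegative when $v=0$. Therefore
\begin{align*}
(|w_1|+|w_2|)\,\E\big[e^{\theta\cdot D^\tau-\xi}-1\big]
&=\sum_{k=1}^2\Big(\sum_\tau w_k(\tau)\E_k\big[e^{\theta\cdot D^\tau}-1\big]+\E_k\big[v(e^{-s_kaY}-1);v>0\big]\Big)\\
&\le\Phi_1(\theta,w_1)+\Phi_2(\theta,w_2)-2(r_1-r_2)\le0 .
\end{align*}
In round $t$, let $\lambda_t$ be the weight vector and let $x_t=(D^\tau_\ell/C_\ell)_\ell$. Then $\theta\cdot D^\tau=\gamma\lambda_t\cdot x_t$. So $\exp(\gamma\sum_t\lambda_t\cdot x_t-S)$ is a nonnegative supermartingale, and its final value has mean at most $1$.

\textbf{Step 2.} Let $\delta=\sqrt{J/\Cm}=1/\beta$. We may assume $(2+\log L)\delta<1$, since otherwise there is nothing to prove. Each coordinate of $x_t$ lies in $[0,\delta^2]$. By convexity, round $t$ multiplies $\sum_\ell e^{\beta I_\ell/C_\ell}$ by at most $1+\delta^{-2}(e^\delta-1)\lambda_t\cdot x_t$. This sum starts at $L$ and ends above $e^{\beta(1-\delta^2)}$. Taking logarithms and using $\delta/(e^\delta-1)\ge1-\delta/2$, we get
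\[
\sum_t\lambda_t\cdot x_t\ge\frac{\delta}{e^\delta-1}\big(1-\delta^2-\delta\log L\big)\ge1-(2+\log L)\delta .
\]
Failure means $S\le0$. Markov's inequality and Step 1 give the stated bound. \qed

\subsection{Proof of Proposition \ref{prop:f}}\label{app:f}
(a) By Lemma \ref{lem:gittins}, $\sum_\tau w(\tau)\E D^\tau\ge\E[\pi_w\Gamma]$. By the Cauchy--Schwarz inequality, the product in (a) is at least $f^\star$.

Conversely, fix $\eta>0$. Let $y_i=(1+\eta)^i\,\E D^1$, and let $m$ be the first index with $y_m>J$. Give $\tau_{y_i}$ the weight $y_i^{-1/2}-y_{i+1}^{-1/2}$ for $1\le i<m$, and give $\tau_{y_m}=T$ the weight $y_m^{-1/2}$. Omit any $\tau_{y_i}$ that is zero. Then $\pi_w=\bar\Gamma^{-1/2}$, where $\bar\Gamma$ is the least $y_i$ that exceeds $\Gamma$. We have $\Gamma<\bar\Gamma\le(1+\eta)\Gamma$. The equality case of Lemma \ref{lem:gittins} gives $\sum_\tau w(\tau)\E D^\tau=\E[\pi_w\Gamma]\le\E\sqrt\Gamma$. So the product is at most $(1+\eta)f^\star$.

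(b) Every design has $\sum_\tau w(\tau)\E D^\tau\ge\E[\pi_wD]$, so (a) and the Cauchy--Schwarz inequality give the lower bound. Jensen's inequality gives $f^\star\le\E\Gamma=\E D$, with equality exactly when $\Gamma=\E D$ almost surely. In that case Lemma \ref{lem:gittins} gives $\E D^\tau\ge\Pr(\tau=T)\E D$ for all rules. Conversely, these inequalities say that the game with prize $\E D$ has value $W_0(\E D)=0$. Then $\Gamma\ge\rho_0\ge\E D$, which forces $\Gamma=\E D$.

(c) Weight the rules $T\wedge i$, $i\le J$, so that those with $i\ge j$ have total weight $j^{-1/2}$. Then $\pi_w=T^{-1/2}$ and $\sum_\tau w(\tau)\E D^\tau=\E\sum_{j\le T}j^{-1/2}\le2\E\sqrt T$. Apply (a).

(d) We have $\sqrt{1+v^2}-v\le1/(2\pi_w)$ and $e^{\theta D^\tau}-1\le e^{\theta J}\theta D^\tau$. Optimizing the scale of $w$ and using (a) gives $G(\theta)\le\sqrt{2e^{\theta J}\theta f^\star}$. For the reverse bound, define $z$ by $1-\sqrt{1-z^2}=\theta e^{-\theta J}\Gamma$. By Lemma \ref{lem:gittins},
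\[
\E\big[e^{\theta D}(1-\sqrt{1-z^2});\tau=T\big]\le\theta\,\E D^\tau\le\E\big[e^{\theta D^\tau}-1\big],
\]
so $z$ is feasible. Finally, $z\sim\sqrt{2\theta\Gamma}$ uniformly as $\theta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:upK}}\label{app:upK}
It suffices to use a budget $(1+O(\eta))C$ for $\eta\le1$, with an absolute implied constant. We may assume that $\Cm$ is large, since otherwise a large $A$ makes the bound trivial.

\textbf{Step 1: the strategy.} For each arm take a design $w_k$ with $|w_k|=1$ and $\pi_{w_k}$ bounded away from zero, such that
\[
\omega_k=\E_k[1/\pi_{w_k}]\ge1\quad\text{and}\quad u_{\ell,k}=\sum_\tau w_k(\tau)\E_kD^\tau_\ell>0
\]
satisfy $f^\star_{\ell,k}\le\omega_ku_{\ell,k}\le(1+\eta)f^\star_{\ell,k}$. For $L=1$, normalize the design of Appendix \ref{app:f}. For atomic pulls take $w_k=1$. Besides the designs, the strategy uses only numbers $\bar\omega_k$ and $\bar f_{\ell,k}$ such that
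\begin{equation}\label{eq:bars}
\omega_k\le\bar\omega_k\le(1+\eta)\omega_k,\qquad f^\star_{\ell,k}\le\bar\omega_ku_{\ell,k}\le\bar f_{\ell,k}\le(1+\eta)^3f^\star_{\ell,k}.
\end{equation}
Choose a Gaussian strategy $\mathcal A$ that attains $p$ with consumptions $\bar f$ and budget $(1+\eta)^3C$. One exists, because the assumed reference strategy is feasible for these. We describe its samples on the scale $2R-1$, where they have law $\mathcal N(\mu_k,1)$.

A \emph{trial} of arm $k$ draws $\tau$ from $w_k$, runs a new pull for $\tau$ stages, and returns $Z=Y\ind\{\tau=T\}/\pi_{w_k}(X)$. Set
\[
b=\Big\lceil\frac{\eta\Cm}{K\max\bar f}\Big\rceil,\qquad n_k=\big\lceil(1+\eta)^2\bar\omega_kb\big\rceil,\qquad s^2=\frac{\eta}{(1+\eta)b}.
\]
A \emph{block} averages $n_k$ trials to get $\bar Z$, and adds independent $\mathcal N(0,s^2)$ noise to get $U$. It then produces the $b$ samples $U+\xi_i-\bar\xi$, where $\xi_1,\dots,\xi_b$ are independent standard normal variables with average $\bar\xi$. If $U$ had law $\mathcal N(\mu_k,1/b)$, these samples would be independent with law $\mathcal N(\mu_k,1)$.

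We run $\mathcal A$ on these samples, generate a new block whenever it needs one, and return its answer. If less than one unit of some resource remains, we stop and answer arbitrarily. The strategy $\mathcal A$ takes at most $8\Cm/\min f^\star$ samples. So it needs at most $m$ blocks per arm, where $m$ does not depend on $C$. For the analysis, generate all $Km$ blocks in advance.

\textbf{Step 2: comparison of densities.} The variable $Z$ is bounded, $\E Z=\mu_k$ and $\E Z^2\le\omega_k$. Since $e^x\le1+x+(1+\eta)x^2/2$ near zero, there is $t_0>0$, not depending on the rewards, such that $\E e^{t(Z-\mu_k)}\le e^{(1+\eta)\omega_kt^2/2}$ for $|t|\le t_0$. As $n_k\ge b$, it follows that
\begin{equation}\label{eq:mgf}
\E e^{t(U-\mu_k)}=e^{s^2t^2/2}\,\E e^{t(\bar Z-\mu_k)}\le e^{t^2/(2b)}\qquad\text{for }|t|\le bt_0 .
\end{equation}
In particular, $\Pr(|U-\mu_k|>t_0)\le2e^{-bt_0^2/2}$.

Let $|y-\mu_k|\le t_0$ and $t=b(y-\mu_k)$. Apply $-x^2/(2s^2)\le s^2t^2/2-tx$ with $x=y-\bar Z$, and then \eqref{eq:mgf}. The density of $U$ at $y$ is
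\[
\frac{\E e^{-(y-\bar Z)^2/(2s^2)}}{s\sqrt{2\pi}}
\le\frac{e^{t^2/(2b)-t(y-\mu_k)}}{s\sqrt{2\pi}}
=\sqrt{1+1/\eta}\,\sqrt{\frac b{2\pi}}\,e^{-b(y-\mu_k)^2/2}.
\]
The blocks are independent. Hence $\mathcal A$, run to completion on them, fails with probability at most
\[
(1+1/\eta)^{Km/2}\,p(r)+2Km\,e^{-bt_0^2/2}.
\]

\textbf{Step 3: consumption.} A trial consumes at most $J$ units of each resource. By Hoeffding's inequality, outside an event of probability $Ae^{-c\Cm}$, every block of every arm $k$ consumes at most $(1+\eta)n_ku_{\ell,k}\le(1+\eta)^4b\bar f_{\ell,k}$ units of each resource $\ell$. If $\mathcal A$ takes $N_k$ samples of arm $k$, the total consumption is then at most
\[
(1+\eta)^4\sum_k(N_k+b)\bar f_{\ell,k}\le(1+\eta)^4\big((1+\eta)^3+2\eta\big)C_\ell .
\]
So a budget $(1+O(\eta))C$ lets $\mathcal A$ run to completion. This proves the bound.

\textbf{Step 4: unknown laws.} For atomic pulls there is one normalized design. For clock pulls, $\E D^1=1$ and each $\tau_y$ has the form $T\wedge j$. So the design of Appendix \ref{app:f} belongs to a finite list that depends only on $\eta$ and $J$, all of whose members give positive weight to the rule $T$.

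First finish $\lfloor\eta\Cm/(KJ)\rfloor$ pulls of each arm. For each listed design, $\omega_k$ and $u_{\ell,k}$ are means of known bounded functions of the trajectory. Outside an event of probability $Ae^{-c\Cm}$, all their empirical means are accurate within a factor $(1+\eta)^{1/3}$. Multiply them by this factor and round up to one of its integer powers. The results $\bar\omega_k$ and $\bar u_{\ell,k}$ are upper bounds that are accurate within $1+\eta$. For each arm, choose the design that minimizes $\bar f_{\ell,k}=\bar\omega_k\bar u_{\ell,k}$. Then \eqref{eq:bars} holds, and Steps 1--3 apply with fresh pulls. If an estimate is zero, or no strategy $\mathcal A$ exists for the estimates, answer arbitrarily. This happens only on the exceptional event. \qed

\subsection{Proof of Theorem \ref{thm:low2} and Corollary \ref{cor:2}}\label{app:low2}
\textbf{Step 1: the instances.} Choose $\theta^0$ with $\theta^0\cdot C<\gamma$ and $G_1(\theta^0)+G_2(\theta^0)\ge2\Delta$. Let $z^0_k$ attain $G_k(\theta^0)$. Choose $\eta>0$ so that $\theta=\theta^0+(\eta,\dots,\eta)$ has $\theta\cdot C\le\gamma$. We first use this slack to move the functions $z_k$ away from $1$.

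Since $\Pr_k(D^1=0)<1$, there is $\delta>0$ with $q=\max_ke^{\delta\|\theta^0\|_\infty}\Pr_k(\|D^1\|_1<\delta)<1$. For any rule, the integrand in \eqref{eq:G} at $(\theta^0,z^0_k)$ has mean at least $1$. The event $\{\|D^\tau\|_1<\delta\}$ contributes at most $q$ to this mean. Hence
\[
\E_k\Big[e^{\theta\cdot D^\tau}\sqrt{1-(z_k^0)^2\ind\{\tau=T\}}\Big]\ge\kappa:=1+(e^{\eta\delta}-1)(1-q)>1 .
\]
So $z^1_k=\sqrt{1-(1-(z_k^0)^2)/\kappa^2}$ is feasible at $\theta$. It exceeds $z^0_k$ wherever $z^0_k<1$, and equals $1$ elsewhere. As $\Delta<1$, we get $\E_1z^1_1+\E_2z^1_2>2\Delta$. Multiply both functions by a common factor below $1$. This gives feasible functions $z_1,z_2$ that are bounded away from $1$ and have $\E_1z_1+\E_2z_2=2\Delta$.

Define $P_+$ and $P_-$ by giving a pull of arm $k$ with trajectory $X$ the reward law $\mathrm{Bern}\big(\frac{1\pm s_kz_k(X)}2\big)$. Then $r_1-r_2=\pm\Delta$. Under $P_0$, let all rewards be independent fair coins. These three laws are equivalent on every finite number of steps. So the strategy also respects the budget and stops under $P_0$.

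For a finished pull write $z_k(X)=\tanh a$. With sums over finished pulls, put
\[
S=\sum s_kaY,\qquad V=\sum\log\cosh a .
\]
Since $1\pm Y\tanh a=e^{\pm aY}/\cosh a$ for $Y\in\{-1,1\}$, the whole transcript has $dP_\pm/dP_0=e^{\pm S-V}$. Therefore
\begin{equation}\label{eq:lecam}
P_+(\psi=2)+P_-(\psi=1)\ge\E_{P_0}e^{-V-|S|}.
\end{equation}

\textbf{Step 2: a change of measure.} Apply Lemma \ref{lem:snell}(i) under $P_0$ to
\[
M_j=e^{\theta\cdot D^j}\sqrt{1-z_k(X)^2\ind\{T\le j\}} .
\]
Its hypothesis is the feasibility of $z_k$. Since $\sqrt{1-z_k^2}=1/\cosh a$ and the budget is $nC$, the martingale is bounded by $e^{n\gamma}$, and its final value satisfies
\begin{equation}\label{eq:Pi}
\Pi\le e^{n\gamma-V}.
\end{equation}
Thus $d\tilde P=\Pi\,dP_0$ defines a probability measure. Reveal each reward in a separate half step, after the last stage of its pull. The density process does not change during these half steps. So under $\tilde P$, each reward is still a fair coin given everything that precedes it.

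\textbf{Step 3: the bound.} Relative entropy is nonnegative, so $0\le\E_{\tilde P}\log\Pi\le n\gamma-\E_{\tilde P}V$. The values of $a$ are bounded, so $a^2\le A\log\cosh a$ for some constant $A$. Under $\tilde P$ the partial sums of $S$ form a martingale. By Fatou's lemma,
\[
\E_{\tilde P}S^2\le\E_{\tilde P}\sum a^2\le An\gamma .
\]
By \eqref{eq:Pi} and Jensen's inequality, the right side of \eqref{eq:lecam} is at least
\[
e^{-n\gamma}\,\E_{\tilde P}e^{-|S|}\ge\exp\big(-n\gamma-\sqrt{An\gamma}\big).
\]
This proves the theorem.

\textbf{The corollary.} The limit follows from Theorems \ref{thm:up2} and \ref{thm:low2}. For atomic pulls, $\Phi(\theta,w)=\E_\nu\sqrt{1+w^2e^{2\theta\cdot D}}-w$ is convex in $w$, and affine and weakly continuous in $\nu$. A closed set of laws on $[0,1]^L$ is compact. So Lemma \ref{lem:fan} gives $\max_\nu G(\theta)=\inf_w\max_\nu\Phi(\theta,w)$. The function $\max_\nu\Phi$ is continuous in $\theta$. Appendix \ref{app:up2} therefore applies with it in place of $\Phi$, and gives one strategy for all laws in the sets. For the lower bound, take any $\theta$ that is feasible in the modified \eqref{eq:gamma}, and apply Theorem \ref{thm:low2} to the laws that maximize $G_1(\theta)$ and $G_2(\theta)$. \qed

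\subsection{Proof of Theorem \ref{thm:lowK} and Corollary \ref{cor:K}}\label{app:lowK}
Again it suffices to use a budget $(1+O(\eta))C$, with $\eta\le1$ and $\Cm$ large. Let $z_k=\sqrt\Gamma/\E_k\sqrt\Gamma$ if $L=1$, and $z_k=1$ for atomic pulls. Then $\E_kz_k=1$. By Lemma \ref{lem:gittins}, $z_k$ lies between two positive constants, and
\begin{equation}\label{eq:info}
f^\star_{\ell,k}\,\E_k[z_k^2;\tau=T]\le\E_kD^\tau_\ell\qquad\text{for all }\ell\text{ and all rules }\tau .
\end{equation}

\textbf{Step 1: the simulation.} Let $\mathcal A$ attain $p$ in BAIwRC. In the reference problem, the values $2R-1$ of arm $k$ have law $\mathcal N(\mu_k,1)$. Interpolate their partial sums with independent Brownian bridges. This gives a Brownian motion $B_k$ with drift $\mu_k$, and reading it up to time $t$ takes $\lceil t\rceil$ pulls.

Simulate $\mathcal A$, drawing trajectories from the consumption laws. When a simulated pull of arm $k$ finishes with trajectory $X$, read $B_k$ onward until it has moved a distance $z=z_k(X)$. Report reward $1$ if it moved up and $0$ otherwise. Return the answer of $\mathcal A$, or an arbitrary arm if the reference budget runs out. We analyze the simulation as if it always ran to completion.

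Let $\zeta$ be the duration of one reading. Without drift, the direction is a fair coin independent of $\zeta$, and $\E e^{s\zeta}=1/\cos(z\sqrt{2s})$ for small $s>0$. By Girsanov's theorem, drift $\mu$ multiplies this joint law by $e^{\pm\mu z-\mu^2\zeta/2}$. So the reward is $1$ with probability $(1+\tanh(\mu z))/2$. The law of $\zeta$ is reweighted by a decreasing function, so $\zeta$ becomes stochastically smaller. Hence, for all small $s>0$ and all $\mu$,
\begin{equation}\label{eq:exit}
\E e^{s\zeta}\le1/\cos(z\sqrt{2s})\le e^{(1+\eta)sz^2}.
\end{equation}

\textbf{Step 2: the budget.} Fix $\ell$, and let $V_\ell$ be the sum of $f^\star_{\ell,k}z_k^2$ over finished pulls. For a rule $\tau$, put $g=f^\star_{\ell,k}z_k^2\ind\{\tau=T\}$ and $h=(1+\eta)D^\tau_\ell$. Both lie in $[0,H]$ for a constant $H$, and \eqref{eq:info} gives $\E g\le\E h/(1+\eta)$. Use $e^x\le1+x+x^2$ for $x\le1$, and $(g-h)^2\le H(g+h)$. For $0<s\le\eta/(4H)$,
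\[
\E e^{s(g-h)}\le1-\frac{s\eta}{1+\eta}\E h+2s^2H\,\E h\le1 .
\]
Apply Lemma \ref{lem:snell}(ii) to $M_j=\exp\big(sf^\star_{\ell,k}z_k^2\ind\{T\le j\}-s(1+\eta)D^j_\ell\big)$. Since $\mathcal A$ respects the budget $C$, this gives $\E e^{s(V_\ell-(1+\eta)C_\ell)}\le1$. Thus
\begin{equation}\label{eq:V}
\Pr\big(V_\ell>(1+2\eta)C_\ell\big)\le e^{-s\eta C_\ell}.
\end{equation}

Let $t_k$ be the total time for which $B_k$ is read. For small $s$, \eqref{eq:exit} shows that $\exp\big(s\sum_kf^\star_{\ell,k}t_k-s(1+\eta)V_\ell\big)$ is the final value of a nonnegative supermartingale that starts at $1$. Combine Markov's inequality with \eqref{eq:V}. Outside an event of probability $2Le^{-s\eta\Cm}$, we have for all $\ell$
\[
V_\ell\le3C_\ell\qquad\text{and}\qquad\sum_kf^\star_{\ell,k}t_k\le(1+\eta)V_\ell+\eta C_\ell\le(1+6\eta)C_\ell .
\]
Rounding up each $t_k$ adds a constant. So the budget $(1+7\eta)C$ suffices outside this event.

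\textbf{Step 3: the means.} The simulated transcript is that of $\mathcal A$ on the instance $Q'$ with $\Pr(R=1\mid X)=(1+\tanh(\mu_kz_k))/2$. Let $Q$ be the instance with $\Pr(R=1\mid X)=(1+\mu_kz_k)/2$. For small $c$ we have $|\mu_kz_k|\le1/2$, so $Q$ is well defined. Its mean vector is exactly $r$, because $\E_kz_k=1$.

Since $|x-\tanh x|\le|x|^3/3$, each finished pull multiplies the likelihood ratio of $Q'$ to $Q$ by at most $e^{|\mu_kz_k|^3}=e^{O(\varepsilon^3)}$. On the event that $V_\ell\le3C_\ell$ for all $\ell$, at most $O(\Cm)$ pulls finish. So, under $Q'$, the probability that this event occurs and $\mathcal A$ misses the best arm of $r$ is at most $e^{A\varepsilon^3\Cm}p(r)$. Together with Step 2, this proves the theorem.

\textbf{The corollary.} Write $\mathcal E$ and $\mathcal E^{\mathrm{ref}}$ for the two exponents on $\mathcal X_\varepsilon$. Uniform sampling gives $\mathcal E^{\mathrm{ref}}=\Omega(\varepsilon^2)$. With budget $nC$, two members of $\mathcal X_\varepsilon$ with different best arms give reference transcripts with relative entropy $O(n\varepsilon^2)$. The two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, so $\mathcal E^{\mathrm{ref}}=O(\varepsilon^2)$. Apply Theorems \ref{thm:upK} and \ref{thm:lowK} to functions $p$ that are constant on $\mathcal X_\varepsilon$ and equal to $1$ elsewhere. They give
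\[
(1+\eta)\mathcal E\ge\min\{\mathcal E^{\mathrm{ref}},c\Cm\},\qquad
(1+\eta)\mathcal E^{\mathrm{ref}}\ge\min\{\mathcal E-A\varepsilon^3\Cm,\ c\Cm\}.
\]
Divide by $\mathcal E^{\mathrm{ref}}=\Theta(\varepsilon^2)$. Let $\varepsilon\to0$ and then $\eta\to0$. \qed

\subsection{Proof of Proposition \ref{prop:clock}}
The rules of a clock pull are the times $T\wedge j$. A design is thus described by the nonincreasing, eventually zero sequence $\pi_j=\sum_{i\ge j}w(T\wedge i)$. With $v_j=\pi_je^{\theta j}$,
\begin{equation}\label{eq:clockPhi}
\Phi(\theta,w)=\E\Big[\sqrt{1+v_T^2}-v_T+(1-e^{-\theta})\sum_{j\le T}v_j\Big].
\end{equation}
Setting $v_j=0$ for $j>J$ raises this expression by at most $\Pr(T>J)$. So every nonincreasing sequence $v_j\ge0$ gives an upper bound on $G(\theta)$, even if it is not eventually zero.

Let $z(t)=\sqrt{1-e^{-2\theta t}}$. The function $z(T)$ is feasible in \eqref{eq:G}, since the integrand is at least $1$ pointwise. This gives the lower bound. For the upper bound, take $v(t)=(1-z(t)^2)/(2z(t))$. It is decreasing, and satisfies $\sqrt{1+v^2}-v=z$ and $z'=2\theta v$. Hence
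\[
(1-e^{-\theta})\sum_{j\le T}v(j)\le\theta\int_0^Tv(t)\,dt=\frac{z(T)}2,
\]
and \eqref{eq:clockPhi} is at most $\frac32\E z(T)$.

For the exact formula, note that $\E\sum_{j\le T}v_j=\E[v_T/h_T]$. Thus $\Phi=\E[\sqrt{1+v_T^2}-q_Tv_T]$, where $q_j=1-(1-e^{-\theta})/h_j$. For each $j$, the integrand is minimized over $v_j\ge0$ at $v_j=(q_j)_+/\sqrt{1-(q_j)_+^2}$, with value $\sqrt{1-(q_j)_+^2}$. These minimizers are nonincreasing in $j$ when the hazard is. So their value equals $G(\theta)$. \qed

\end{document}
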